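\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Spectral Lower Bounds for the Ising Ferromagnet\\ Below the Non-Backtracking Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saade, Krzakala and Zdeborov\'a bounded from above the partition function and the correlations of a zero-field Ising ferromagnet whose non-backtracking operator has spectral radius $\rho<1$. Under the same hypothesis we prove reverse inequalities, with constants that depend on $\rho$ but not on the size or the degrees of the graph. Their determinant overestimates the loop correction to the Bethe free energy by a factor at most $O(\log\frac{e}{1-\rho})$, and this order is optimal. Each correlation is at least a constant times a power of their bound on it. We also show that $\rho<1$ whenever the simple cycles have total weight below $1/2$, a sharp constant. Finally, we settle their tightness conjecture for random graphs with prescribed degrees and convergent second moment. The condition $\rho<1$ holds up to the transition. Their Bethe Hessian criterion need not, and on Erd\H{o}s--R\'enyi graphs it fails at every finite temperature.
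\end{abstract}

\section{Introduction}

The Ising ferromagnet on a finite simple graph $G=(V,E)$, with $n$ vertices, $m$ edges and couplings $J_e>0$, is the distribution
\begin{equation}\label{ising}
\mathbb{P}(\sigma)=\frac1{\mathcal Z}\exp\sum_{(ij)\in E}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{\pm1\}^V .
\end{equation}
Inference in this model asks for the partition function $\mathcal Z$ and the correlations $\chi_{ab}=\E(\sigma_a\sigma_b)$. Randomized algorithms approximate them in polynomial time \cite{JS}. A bound in closed form gives something different: a deterministic certificate that can be analyzed on whole families of graphs.

Building on work of Fisher \cite{Fisher}, Saade, Krzakala and Zdeborov\'a \cite{SKZ} obtained such bounds from the determinant and the inverse of one $n\times n$ matrix, the Bethe Hessian. They hold whenever the non-backtracking operator has spectral radius $\rho<1$. They are upper bounds only, and \cite{SKZ} assesses their accuracy qualitatively and by simulation. That paper also derives a spectral gap criterion for the paramagnetic phase. It conjectures that the criterion locates the transition of sparse random graphs whose degrees have a finite second moment.

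The standard lower bound on $\mathcal Z$ is the Bethe approximation \cite{SWW,Ruozzi}. For $\rho<1$ it retains only the first term of the high temperature expansion, so it does not tell how much of the loop correction predicted in \cite{SKZ} is really present. On the random graph side, the limit of $\rho$ has been found by trace methods for Erd\H{o}s--R\'enyi and inhomogeneous graphs \cite{BLM,SM}, and for prescribed degrees that are bounded, are at least two and converge at a polynomial rate \cite{LWY}.

In this work we bound the room for improvement in \cite{SKZ}, on every graph to which that paper applies. For the loop correction, we determine the worst-case ratio between the true value and the bound to within a factor $5/2$. For the correlations, we prove a reverse inequality with a loss in the exponent. We then find the limit of $\rho$ for prescribed degrees under a second moment condition, and the exact range of the gap criterion.

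Our approach is to give each cycle in the expansion of the determinant an extra weight $y$, as in the polynomial of Gutman and Polansky \cite{GP}. The main step, Lemma \ref{lem:key}, shows that all principal minors remain positive for certain $y>1$. Shearer's construction \cite{Shearer,SS} then yields a random family of disjoint cycles. The generating function of its size controls the determinant at one point and $\mathcal Z$ at another, and Jensen's inequality compares the two.

\subsection{Notations and definitions}
Put $t_e=\tanh J_e$. For a walk or a set of edges $\gamma$, let $t^\gamma$ be the product of $t_e$ over its edges, with multiplicity. The same notation is used for other weights. Paths and cycles are simple, and a cycle is unoriented and has length at least three. Set
\[
\alpha_e=\frac{t_e^2}{1-t_e^2},\qquad W_e=\frac{t_e}{1-t_e^2}=t_e(1+\alpha_e).
\]
The non-backtracking operator $B$ has entries $B_{(i\to j),(k\to l)}=t_{kl}\ind(i=l)\ind(j\ne k)$, and $\rho$ is its spectral radius. The Bethe Hessian $H$ has entries $H_{vv}=1+\sum_{e\ni v}\alpha_e$ and $H_{uv}=-W_{uv}$ for $(uv)\in E$, its other entries being zero. We write $B(s),H(s)$ when $t$ is replaced by $s$. Define
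\[
\Xi=\frac{\mathcal Z}{2^n\prod_e\cosh J_e}=\sum_{A\text{ even}}t^A,\qquad \Lambda=-\frac12\log\det(I-B),
\]
where $A\subseteq E$ is even if all its degrees are even. We call $\log\Xi$ the \emph{loop correction}. The Ihara--Bass formula \cite{WF} reads $\det(I-B)=\det H\prod_e(1-t_e^2)$. Applied to $zt$ for $0\le z\le1$, it shows that $H$ is positive definite if $\rho<1$. In that case, \cite[Theorems 2.1, 2.2 and Lemma 3.1]{SKZ} state that
\begin{equation}\label{skz}
\log\Xi\le\Lambda,\qquad \chi_{ab}\le H^{-1}_{ab}=\sum_{\gamma:a\to b}t^\gamma ,
\end{equation}
where $\gamma$ runs over non-backtracking walks, including the empty walk if $a=b$.

\subsection{Assumptions}\label{sec:ass}
In Theorems \ref{th:Z} and \ref{th:chi} we assume $\rho<1$. We also assume that $G$ has a cycle, since \eqref{skz} is exact on forests. The constants are expressed through any number $x\in(0,1)$ such that
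\begin{equation}\label{defx}
\prod_{e\in C}\max(\rho,t_e)\le x\qquad\text{for every cycle }C .
\end{equation}
This is not an additional restriction. Every cycle satisfies $t^C\le\rho^{|C|}$, so it has an edge with $t_e\le\rho$. Hence
\begin{itemize}
\item one can always take $x=\rho$;
\item for uniform couplings on a graph of girth $g$, one can take $x=\rho^g$.
\end{itemize}
Non-negative fields can be treated by adding a vertex, as in \cite{SKZ}. The hypotheses then refer to the enlarged graph.

\subsection{Algorithms}
The two procedures of \cite{SKZ} compute $\log\det H$ and $H^{-1}$. Given in addition an upper bound $x<1$ on $\rho$, formulas \eqref{eq:Z} and \eqref{eq:chi} below turn their outputs into certified intervals. No further linear algebra is needed.

\section{Main results}

\subsection{Lower bound on the partition function}

\begin{theorem}\label{th:Z}
Assume $\rho<1$, let $x$ satisfy \eqref{defx}, and put $\xi=2x/(1+x^2)$. Then
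\begin{equation}\label{eq:Z}
\theta(x)\,\Lambda\le\log\Xi\le\Lambda,\qquad\text{where}\quad\theta(x)=\frac{2\log(1+\xi/2)}{-\log(1-\xi)} .
\end{equation}
\end{theorem}

For example, the $32^3$ torus simulated in \cite{SKZ} has $\rho=5t$ and $g=4$. At $t=0.1$ we get $\theta>0.9$, so no other upper bound can remove as much as a tenth of $\Lambda$. A single cycle shows that the function $\theta$ is close to optimal.

\begin{proposition}\label{prop:opt}
For each $x\in(0,1)$, Theorem \ref{th:Z} becomes false if $\theta(x)$ is replaced by a number larger than
\[
\bar\theta(x)=\frac{\log(1+x)}{-\log(1-x)},
\]
even for uniform couplings and any prescribed girth. Moreover $\bar\theta(x)\le\frac52\theta(x)$.
\end{proposition}

\noindent\emph{Proof:} The cycle of length $g$ with $t^g=x$ has $\rho=t$, $\Xi=1+x$ and $\det(I-B)=(1-x)^2$. For the last claim, $\xi\ge x$ gives $2\log(1+\xi/2)\ge\log(1+x)$. Also $-\log(1-x)\ge 2x/(2-x)\ge2x^2$, so that $-\log(1-\xi)=-2\log(1-x)+\log(1+x^2)\le-\frac52\log(1-x)$. \qed
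\medskip

As $x\to0$ we have $\theta=1-\frac32x+O(x^2)$ and $\bar\theta=1-x+O(x^2)$. For uniform couplings, the worst relative error of $\Lambda$ is thus of exact order $\rho^g$ when $\rho^g$ is small. Among all models with a given $\rho$, the supremum of $\Lambda/\log\Xi$ lies between $1/\bar\theta(\rho^3)$ and $1/\theta(\rho)$. It therefore has exact order $\log\frac1{1-\rho}$ as $\rho\to1$. We do not know whether \eqref{eq:Z} holds with $\bar\theta$.

\subsection{Lower bound on the susceptibility}

\begin{theorem}\label{th:chi}
Assume $\rho<1$, let $x$ satisfy \eqref{defx}, and put $\kappa=6x(1+x)/(1-x)^2$. Then, for all $a\neq b$,
\begin{equation}\label{eq:chi}
\left(\frac{(1-x)^2}{8}\right)^{\kappa}\big(H^{-1}_{ab}\big)^{1+\kappa}\le\chi_{ab}\le H^{-1}_{ab}.
\end{equation}
\end{theorem}

In this region $H^{-1}$ is the output of susceptibility propagation \cite{SKZ}. That algorithm therefore finds every exponential decay rate to within a factor $1+\kappa$, however many short cycles the graph has.

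We do not claim that $\kappa$ is optimal, but it cannot be replaced by zero. Attach a triangle to each vertex of a path of length $L$, and take $t=1/4$, so that $\rho\le3/4$. Between the ends of the path, $\chi_{ab}=t^L$ whereas $H^{-1}_{ab}\ge t^L(1+2t^3)^{L+1}$.

\subsection{Relation to the transition on sparse random graphs}

The next result checks the hypothesis $\rho<1$ by counting simple cycles only. It also bounds $H^{-1}$ by Fisher's sum over paths.

\begin{theorem}\label{th:cyc}
Let $G$ be a finite simple graph with weights $t_e\in(0,1)$, and let $S(G)=\sum_Ct^C$ be the total weight of its cycles. If $S(G)<1/2$, then $\rho<1$ and
\[
\det(I-B)\ge1-2S(G),\qquad H^{-1}_{ab}\le\frac1{1-2S(G)}\sum_{\text{paths }P:a\to b}t^P .
\]
\end{theorem}

The constant $1/2$ is sharp: $k\ge2$ triangles glued at a vertex, with $t^3=1/(2k-1)$, have $\rho=1$ and $S=k/(2k-1)$. The inequality of Balacheff and Merlin \cite{BM} goes the other way. It bounds the growth rate from below in terms of loops that freely generate a subgroup.

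The gap criterion \cite[Corollary 2.4]{SKZ} says that $\frac1n\sum_{a,b}\chi_{ab}$ stays bounded along a sequence of models if $\rho<1$ and the smallest eigenvalue $\lambda_{\min}(H)$ stays away from zero. We now determine when this happens. Let $G_n$ be uniform among the simple graphs with a given degree sequence. Assume that the empirical degree distribution converges to the law of a variable $D$, that its second moment converges to $\E D^2<\infty$, and that
\[
c=\frac{\E D(D-1)}{\E D}>1 .
\]
Let $\Delta\le\infty$ be the supremum of the support of $D$. For uniform couplings the transition is at $t=1/c$ \cite{DM,DGH}.

\begin{theorem}\label{th:rg}
Under these assumptions, give all edges of $G_n$ the same fixed weight $t\in(0,1)$.
\begin{enumerate}
\item[(i)] $\rho\to ct$ in probability. If $ct<1$, then $\frac1n\sum_{a,b}H^{-1}_{ab}$ is bounded in probability.
\item[(ii)] If $ct<1$ and $(\Delta-1)t^2\ge1$, then $\lambda_{\min}(H)\to0$ in probability.
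\item[(iii)] If $ct<1$, $(\Delta-1)t^2<1$ and no degree exceeds $\Delta$, then there is $\epsilon>0$ such that $\lambda_{\min}(H)>\epsilon$ with probability tending to one.
\end{enumerate}
\end{theorem}

When no degree exceeds $\Delta$, the threshold of the gap criterion is therefore
\[
t=\frac1{\max\big(c,\sqrt{\Delta-1}\big)},
\]
and the tightness conjectured in \cite{SKZ} holds if and only if $\Delta\le c^2+1$. It fails, for instance, if a small positive fraction of the vertices have degree six and the others have degree three. Conditioning on the degrees shows that the theorem covers Erd\H{o}s--R\'enyi graphs of mean degree $c>1$. There $\Delta=\infty$, and the criterion applies for no $t>0$. Part (i) gives the corrected statement: summing the entries of $H^{-1}$, rather than bounding its norm, certifies the whole range $t<1/c$.

\section{Proofs}

\subsection{Cycle expansion of the Bethe Hessian}\label{sec:exp}

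For $U\subseteq V$ and a subgraph $R$, write $U\sm R$ for the set of vertices of $U$ that are not in $R$. Given a number $y_C$ for each cycle, define
\[
M_U=\sum_{\mu}\prod_{e\in\mu}\big(-\alpha_e-\alpha_e^2\big)\prod_{v\in U\sm\mu}H_{vv},\qquad
F_U(y)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\big(-2y_CW^C\big)\,M_{U\sm\mathcal C}.
\]
Here $\mu$ runs over the matchings in $U$, and $\mathcal C$ over the families of vertex-disjoint cycles in $U$. A scalar $y$ means that all $y_C$ are equal. Since $W_e^2=\alpha_e+\alpha_e^2$, the principal minor of $H$ on $U$ is $F_U(1)$. Cramer's rule gives
\begin{equation}\label{cramer}
H^{-1}_{ab}=\sum_{\text{paths }P:a\to b}W^P\,\frac{F_{V\sm P}(1)}{F_V(1)} .
\end{equation}
The first lemma rests on a variant of Forman's expansion \cite{Forman}.

\begin{lemma}\label{lem:M}
$M_U$ is positive and is affine in each $\alpha_e$. If $R$ is a path, possibly reduced to a vertex, or a union of disjoint cycles, then $W^RM_{V\sm R}\le t^RM_V$.
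\end{lemma}

\noindent\emph{Proof:} In expanding $\prod H_{vv}$, each vertex picks at most one incident edge. An edge picked by both ends has weight $\alpha_e^2$, which combines with the weight of a matched edge to give $-\alpha_e$. So $M_U$ is a sum over all ways for each vertex of $U$ to pick at most one incident edge. The summand is $\alpha^A$, where $A$ is the set of picked edges, with a minus sign for each edge picked twice.

For fixed $A$, the sum of the signs factorizes over the components of $(V,A)$. A component with more edges than it has vertices in $U$ gives $0$. A tree with exactly one vertex outside $U$ gives $1$. A tree on $k$ vertices inside $U$ gives $k-(k-1)=1$. A unicyclic component inside $U$ gives $2$. Thus $M_U=\sum_A2^{\#\text{cycles}(A)}\alpha^A$, over the sets $A$ whose components are of the last three kinds.

Adding any subset of the edges of $R$ to a set counted in $M_{V\sm R}$ produces, injectively, a set counted in $M_V$, with no fewer cycles. Hence $(1+\alpha)^RM_{V\sm R}\le M_V$. \qed
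\medskip

We next recall the theory of heaps \cite{Viennot}; see also \cite{Helmuth}. Consider finitely many \emph{pieces} $\pi$, each with a vertex set and a weight $p_\pi\ge0$. Let $I_U$ be the sum of $\prod(-p_\pi)$ over the families of disjoint pieces in $U$. A \emph{heap} is a word in the pieces, up to commutation of disjoint pieces. A piece of a heap is minimal if it can be written first, and maximal if it can be written last. A \emph{circuit} is an oriented cycle, or an edge traversed back and forth. We use two facts from \cite{Viennot}.
\begin{itemize}
\item[(V1)] For $T\subseteq U$, the formal series $I_{U\sm T}/I_U$ enumerates the heaps in $U$ whose maximal pieces all meet $T$.
\item[(V2)] Chronological loop erasure is a bijection between the walks from $a$ to $b$ and the pairs made of a path $P:a\to b$ and a heap of circuits whose maximal pieces all meet $P$. The heap lists the circuits in order of erasure.
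\end{itemize}
For $v\in U$ we also have
\begin{equation}\label{rec}
\frac{I_U}{I_{U\sm v}}=1-\sum_{\pi\subseteq U,\ \pi\ni v}p_\pi\frac{I_{U\sm\pi}}{I_{U\sm v}} .
\end{equation}
By induction on $|U|$, all the $I_U$ are positive if and only if all the series in (V1) converge. For this it suffices that the series $I_{V\sm v}/I_V$ converge, since they dominate the series $I_{U\sm v}/I_U$.

Put $K_{uv}=W_{uv}/H_{uu}$ for $(uv)\in E$. Take the circuits as pieces, with weight $K^\pi$, multiplied by $y_C$ if $\pi$ is an orientation of $C$. Then $I_U=F_U(y)/\prod_{v\in U}H_{vv}$. We call $y\ge0$ \emph{admissible} if all the $F_U(y)$ are positive. By (V1), decreasing $y$ preserves admissibility and does not increase the ratios $F_{V\sm T}/F_V$. If $\rho<1$, then $y=1$ is admissible. For an admissible scalar $y$, set
\[
\nu_T(y)=\log\frac{F_{V\sm T}(y)}{F_V(y)}-\log\frac{M_{V\sm T}}{M_V}.
\]

\begin{lemma}\label{lem:nu}
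Assume $\rho<1$.
\begin{enumerate}
\item[(a)] If $Y>1$ is admissible, then $\nu_T(Y)\ge Y\nu_T(1)$ for all $T$, and $H^{-1}_{vv}\le(1-1/Y)^{-1}$ for all $v$.
\item[(b)] $\nu_V(1)\ge2\Lambda$, and $\nu_T(1)\ge2\sum_{C\text{ meets }T}t^C$ for all $T$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} Replace $K$ by $zK$, with $0<z\le1$. By \eqref{rec},
\[
-z\partial_z\log I_U=\sum_{\pi\subseteq U}|\pi|\,p_\pi\frac{I_{U\sm\pi}}{I_U}=\sum_{v\in U}\Big(\frac{I_{U\sm v}}{I_U}-1\Big).
\]
By (V1) and (V2), the right side enumerates the nonempty rooted closed walks $\omega$ in $U$. Let $N(\omega)$ be the number of circuits of length at least three erased from $\omega$. Integrating in $z$, for $U=V$ and $U=V\sm T$, we obtain
\begin{equation}\label{loops}
\nu_T(y)=\sum_{\omega\text{ meets }T,\ N(\omega)\ge1}y^{N(\omega)}\frac{K^\omega}{|\omega|}.
\end{equation}
This gives the first claim of (a). By \eqref{rec} and (V1), the ratio $F_V(y)/F_{V\sm v}(y)$ is concave on $[0,Y]$. It is positive at $Y$, and at least $1$ at $0$ by Lemma \ref{lem:M}. Its value $1/H^{-1}_{vv}$ at $y=1$ is therefore at least $1-1/Y$.

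For (b) we compute the weight of a homotopy class of loops, as in \cite{LeJan}. Let $f_{u\to v}$ be the total $K$-weight of the walks, in the universal covering tree, that start at a lift of $u$ and stop on first reaching the adjacent lift of $v$. Then $f$ is the least non-negative solution of
\[
f_{u\to v}=K_{uv}+\sum_{w\sim u,\ w\ne v}K_{uw}f_{w\to u}f_{u\to v}.
\]
The weights $t$ solve these equations, so $f\le t$. As $H$ is positive definite with non-positive off-diagonal entries, $H^{-1}_{ab}=\sum_{\omega:a\to b}K^\omega/H_{bb}$, summed over all walks. Grouping them by their non-backtracking reduction $\gamma$ gives
\[
H^{-1}_{ab}=\sum_{\gamma:a\to b}f^\gamma\,\Big(H_{bb}-\sum_{w\sim b}W_{bw}f_{w\to b}\Big)^{-1}.
\]
The last factor is at most $1$. Comparison with \eqref{skz} forces $f=t$.

Now let $\omega$ be a closed walk whose cyclic reduction has length $k>0$. Then $N(\omega)\ge1$, and $\omega$ visits every vertex of its cyclic reduction. Repeat $\omega$ periodically in both directions and lift it to the tree. The lift travels along an axis, and first visits to vertices of the axis occur at exactly $k$ times per period. Time $0$ is one of these times if and only if $\omega$ is a concatenation of first-passage walks along a rooted, cyclically non-backtracking closed walk $\gamma$ of length $k$. This decomposition is unique, and the concatenations along $\gamma$ have total weight $f^\gamma=t^\gamma$. Averaging over the $|\omega|$ rotations of $\omega$ in \eqref{loops} gives
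\[
\nu_T(1)\ge\sum_{\gamma\text{ meets }T}\frac{t^\gamma}{|\gamma|}.
\]
A cycle $C$ contributes $2t^C$ to this sum. For $T=V$ the sum is $\sum_k\operatorname{Tr}B^k/k=2\Lambda$. \qed

\subsection{Increasing the weight of the cycles}

\begin{lemma}\label{lem:key}
Suppose that $t_e\le s_e<1$ for all $e$ and that $B(s)$ has spectral radius less than $1$. Then
\[
y_C=\frac12\Big(\frac{s^C}{t^C}+\frac{t^C}{s^C}\Big)
\]
is admissible for the weights $t$, and for all $a,b$,
\begin{equation}\label{key}
\sum_{P:a\to b}W^P\,\frac{F_{V\sm P}(y)}{F_V(y)}\le H(s)^{-1}_{ab}.
\end{equation}
\end{lemma}

On a single cycle, $F_V(y)$ is proportional to $1-2yt^C+(t^C)^2$, so the lemma reaches the exact threshold of admissibility as $s\to1$. The proof treats a family of auxiliary polynomials and then averages them. The idea of orienting a cycle so that it survives the erasure of backtracks appears in \cite{LP}.
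\medskip

\noindent\emph{Proof: Step 1, hard and soft edges.} Fix $\eta\subseteq E$. Call its edges \emph{soft} and the others \emph{hard}. Put
\[
q_e=s_e^2\,\ind(e\in\eta),\qquad \tilde\alpha_e=\frac{q_e}{1-q_e},\qquad\tilde W_e=\frac{s_e}{1-q_e}.
\]
Let $\tilde H$ be the Bethe Hessian of $(V,\eta)$ with weights $s$, let $\tilde M_U$ be the polynomial $M_U$ evaluated at $\tilde\alpha$, and define
\[
\tilde F_U=\sum_{\mathcal C}\prod_{C\in\mathcal C}\Big(-\big(1+\ind(C\subseteq\eta)\big)\tilde W^C\Big)\,\tilde M_{U\sm\mathcal C}.
\]
We claim that
\begin{equation}\label{aux}
\tilde F_U>0\ \text{ for all }U,\qquad\sum_{P:a\to b}\tilde W^P\tilde F_{V\sm P}\le H(s)^{-1}_{ab}\,\tilde F_V .
\end{equation}
The ratio $\tilde F_U/\prod_{v\in U}\tilde H_{vv}$ is the polynomial $I_U$ of the following pieces: the soft edges, both orientations of each cycle in $\eta$, and \emph{one unoriented copy} of every other cycle. Their weights are formed from $\tilde W_{uv}/\tilde H_{uu}$. By (V1), the series $\sum_P\tilde W^P\tilde F_{V\sm P}/\tilde F_V$ enumerates the pairs made of a path $P$ and a heap of these pieces whose maximal pieces meet $P$.

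Call a walk \emph{good} if, in the subsequence of its hard steps, no step is immediately followed by its reverse. We show that the unoriented cycles of any such pair can be oriented so that the walk given by (V2) is good. We argue by induction on the number of pieces, a path being good.

Remove a minimal piece $\pi$, and let $\omega$ be a good walk for the remaining pair. The walk $\omega$ meets $\pi$, because $\pi$ meets $P$ or another piece. Insert a tour of $\pi$ at the first visit of $\omega$ to $\pi$. The circuits erased before that time are disjoint from $\pi$, so loop erasure of the new walk returns the original pair, with $\pi$ oriented.

If $\pi$ has no hard edge, the new walk is good. Otherwise, let $e_1,\dots,e_k$ be its hard steps in one orientation. They are inserted between consecutive hard steps $e_-$ and $e_+$ of $\omega$, where $e_+\ne\bar e_-$ and the bar denotes reversal. Conditions on an absent $e_\pm$ are to be ignored. This orientation fails only if $e_1=\bar e_-$ or $e_k=\bar e_+$. The opposite one fails only if $e_k=e_-$ or $e_1=e_+$. If both failed, we would have $e_+=\bar e_-$ or $e_k=\bar e_1$, and the latter is impossible on a cycle. This completes the induction.

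Loop erasure recovers the pair, so we have an injection of the pairs into the good walks. It preserves weights if a walk carries a factor $\tilde W_e$ for each step and a factor $1/\tilde H_{vv}$ for each visit, endpoints included.

To sum over the good walks, fix their hard steps, each of which has weight $s_e$. The soft segments from $u$ to $v$ have total weight $\tilde H^{-1}_{uv}$, since $\tilde H$ is positive definite. By \eqref{skz}, this is the $s$-weight of the non-backtracking walks from $u$ to $v$ in $\eta$. Joining such walks by the hard steps of a good walk produces distinct non-backtracking walks of $G$. Our series is therefore at most $H(s)^{-1}_{ab}<\infty$. The case $a=b$ shows that every $I_{V\sm a}/I_V$ converges, which gives $\tilde F_U>0$. This proves \eqref{aux}.

\medskip\noindent\emph{Step 2, averaging.} Put each edge in $\eta$ independently with probability $t_e^2/s_e^2$, so that $\E q_e=t_e^2$. Let $\Pi(q)=\prod_{e\in E}(1-q_e)$. Let $R$ be a vertex-disjoint union, inside $U$, of cycles and at most one path. Then
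\[
\Pi(q)\,\tilde W^R\tilde M_{U\sm R}=s^RQ(q),\qquad Q(q)=\tilde M_{U\sm R}\prod_{e\notin R}(1-q_e).
\]
The function $Q$ does not depend on the edges of $R$, and by Lemma \ref{lem:M} it is affine in every other $q_e$. So $Q(q)$ is independent of the events $\{C\subseteq\eta\}$ for the cycles $C$ of $R$, and its mean is $Q(t^2)$. Furthermore,
\[
t^RQ(t^2)=\Pi(t^2)\,W^RM_{U\sm R},\qquad s^C\,\E\big(1+\ind(C\subseteq\eta)\big)=2y_Ct^C .
\]
Summing over the families of cycles, we find
\[
\E\big[\Pi(q)\tilde F_U\big]=\Pi(t^2)F_U(y),\qquad
\E\big[\Pi(q)\tilde W^P\tilde F_{V\sm P}\big]=\frac{s^P}{t^P}\,\Pi(t^2)\,W^PF_{V\sm P}(y).
\]
Multiply \eqref{aux} by $\Pi(q)$ and take expectations. As $s^P\ge t^P$, the lemma follows. \qed
\medskip

Under the assumptions of Section \ref{sec:ass}, we apply the lemma to
\[
s^{(u)}_e=t_e\max(\rho,t_e)^{-u},\qquad0\le u<1 .
\]
These weights are below $1$, and the spectral radius of $B(s^{(u)})$ is at most $\rho^{1-u}$. By \eqref{defx}, passing from $s^{(u)}$ to $s^{(u')}$ with $u'>u$ multiplies the weight of each cycle by at least $x^{u-u'}$. Letting $u'\to1$ shows that
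\begin{equation}\label{adm}
\text{every scalar }0\le y<\tfrac12\big(x^{1-u}+x^{u-1}\big)\text{ is admissible for the weights }s^{(u)}.
\end{equation}

\subsection{Proof of Theorem \ref{th:Z}}

Let $1<Y<1/\xi$. This value is admissible by \eqref{adm} with $u=0$. To each family $\mathcal C$ of disjoint cycles, assign the positive number
\[
\mathbb P(\mathcal C)=(2Y)^{|\mathcal C|}\,W^{\mathcal C}\,F_{V\sm\mathcal C}(Y)/M_V ,
\]
where $|\mathcal C|$ is the number of cycles. Expanding $F_{V\sm\mathcal C}$ and using the binomial theorem gives
\[
\sum_{\mathcal C}\mathbb P(\mathcal C)\,z^{|\mathcal C|}=\frac{F_V\big((1-z)Y\big)}{M_V}.
\]
Taking $z=1$ shows that $\mathbb P$ is a probability measure. Let $\ell$ be the mean of $|\mathcal C|$. By Jensen's inequality, the left side is at least $z^\ell$ for $z>0$. At $z=1-1/Y$, Lemma \ref{lem:nu}(b) gives
\begin{equation}\label{jensen}
\Big(1-\frac1Y\Big)^{\ell}\le\frac{F_V(1)}{M_V}=e^{-\nu_V(1)}\le e^{-2\Lambda}.
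\end{equation}
At $z=1+1/(2Y)$, Lemma \ref{lem:M} gives
\[
\Big(1+\frac1{2Y}\Big)^{\ell}\le\sum_{\mathcal C}W^{\mathcal C}\frac{M_{V\sm\mathcal C}}{M_V}\le\sum_{\mathcal C}t^{\mathcal C}\le\Xi .
\]
Eliminating $\ell$ and letting $Y\to1/\xi$ proves the lower bound. The upper bound is \eqref{skz}. \qed
\medskip

We record two consequences for later use. For $0\le y\le1$,
\begin{equation}\label{deriv}
F_U'(y)=-2\sum_{C\subseteq U}W^CF_{U\sm C}(y)\le0,\qquad\text{so that}\quad F_U(y)\le M_U .
\end{equation}
Also $\ell=-YF_V'(0)/M_V\le2YS(G)$. Together with \eqref{cramer}, Lemma \ref{lem:M} and \eqref{jensen}, this yields
\begin{equation}\label{saw}
H^{-1}_{ab}\le\frac{M_V}{F_V(1)}\sum_{P:a\to b}t^P\le(1-\xi)^{-2S(G)/\xi}\sum_{P:a\to b}t^P .
\end{equation}

\subsection{Proof of Theorem \ref{th:chi}}

For a path $P:a\to b$, put $w_P=W^PM_{V\sm P}/M_V\le t^P$ and $\nu_P=\nu_P(1)$. Then \eqref{cramer} reads
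\begin{equation}\label{h1}
H^{-1}_{ab}=\sum_Pw_P\,e^{\nu_P}.
\end{equation}
We bound two other exponential moments of $\nu_P$.

By the high temperature expansion, $\Xi\chi_{ab}$ is the sum of $t^A$ over the edge sets whose odd vertices are $a$ and $b$. These include the unions of a path $P$ with an even subgraph of $G-P$, the graph with the vertices of $P$ removed. Every even subgraph of $G$ splits into edge-disjoint cycles, and those that avoid $P$ form an even subgraph of $G-P$. Hence, by Lemma \ref{lem:nu}(b),
\[
\Xi(G)\le\Xi(G-P)\prod_{C\text{ meets }P}(1+t^C)\le\Xi(G-P)\,e^{\nu_P/2}.
\]
It follows that
\begin{equation}\label{h2}
\sum_Pw_P\,e^{-\nu_P/2}\le\sum_Pt^P\,\frac{\Xi(G-P)}{\Xi(G)}\le\chi_{ab}.
\end{equation}

Next choose $u\in(0,1)$ with $x^u=2x/(1+x)$, so that $x^{1-u}=(1+x)/2$. Put $s=s^{(u)}$ and
\[
Y=\frac{x^u+x^{-u}}2=1+\frac{(1-x)^2}{4x(1+x)} .
\]
This is at most each $y_C$ of Lemma \ref{lem:key}. By Lemma \ref{lem:nu}(a) and \eqref{key},
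\begin{equation}\label{h3}
\sum_Pw_P\,e^{Y\nu_P}\le\sum_PW^P\frac{F_{V\sm P}(Y)}{F_V(Y)}\le H(s)^{-1}_{ab}\le\max_vH(s)^{-1}_{vv}\le\frac{1+x^{2(1-u)}}{(1-x^{1-u})^2}\le\frac8{(1-x)^2}.
\end{equation}
The third inequality uses positive definiteness. The fourth is Lemma \ref{lem:nu}(a) for the weights $s$, combined with \eqref{adm}.

Since $\kappa=3/(2(Y-1))$, we have $1=\frac1{1+\kappa}\cdot(-\frac12)+\frac\kappa{1+\kappa}\cdot Y$. H\"older's inequality applied to \eqref{h1}, \eqref{h2} and \eqref{h3} gives $(H^{-1}_{ab})^{1+\kappa}\le\chi_{ab}\,\big(8/(1-x)^2\big)^\kappa$. \qed

\subsection{Proof of Theorem \ref{th:cyc}}

The statement is clear for forests. Otherwise, suppose first that $\rho<1$. By \eqref{deriv} and Lemma \ref{lem:M}, $F_V'(y)\ge-2S(G)M_V$ on $[0,1]$. With Lemma \ref{lem:nu}(b), this gives
\[
\det(I-B)\ge\frac{F_V(1)}{M_V}\ge1-2S(G).
\]
The bound on $H^{-1}_{ab}$ then follows from the first inequality in \eqref{saw}.

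If we had $\rho\ge1$, we could apply this to the weights $zt$ with $z<1/\rho$, and obtain $\det(I-zB)\ge1-2S(G)>0$. But $\rho$ is an eigenvalue of $B$ by the Perron--Frobenius theorem, so this determinant tends to $0$ as $z\to1/\rho$. \qed

\subsection{Proof of Theorem \ref{th:rg}}

\emph{First moments.} We count subgraphs in the configuration model, in the manner of \cite{Jsus}. This model is simple with probability bounded below \cite{Jsimple}, so the bounds pass to $G_n$ up to a constant factor. Let $d_i$ be the degrees, $b_i=d_i(d_i-1)$ and $c_n=\sum_ib_i/2m$. Our assumptions give $c_n\to c$, $m=\Theta(n)$ and $d_{\max}^2=o(n)$.

At most $m$ of the $b_i$ are nonzero. By Maclaurin's inequality, the sum of $b_{i_1}\cdots b_{i_k}$ over distinct indices is at most $c_n^k\prod_{j=0}^{k-1}(2m-2j)$. The expected number of cycles of length $k\le m$ is thus at most
\[
c_n^k\prod_{j=0}^{k-1}\frac{2m-2j}{2m-2j-1}\le(k+1)c_n^k .
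\]
One more edge costs a factor $1/(2m-2k-1)\le(k+1)/m$. So the expected number of paths with $k$ interior vertices is at most $4m(k+1)^2c_n^k$.

Call a connected graph a \emph{bicycle} if it has minimum degree at least two and one more edge than it has vertices. There are $O(k^2)$ types of bicycle on $k$ vertices. Their degrees exceed two by a total of two, so each type has at most $(k+1)^2c_n^k\,d_{\max}^2/m$ expected copies.

Hence the number of cycles of any fixed length has bounded expectation, and if $ct<1$, then:
\begin{itemize}
\item[(A)] $S(G_n)$ and $\frac1n\sum_{a,b}\sum_{P:a\to b}t^P$ have bounded expectations;
\item[(B)] $\lim_{L\to\infty}\limsup_n\E\sum_{|C|>L}t^C=0$;
\item[(C)] the total $t$-weight of the bicycles in $G_n$ tends to $0$ in probability.
\end{itemize}

\medskip\noindent\emph{Upper bound on $\rho$.} Let $ct<1$. Fix $L$, and call a cycle \emph{short} if its length is at most $L$. Two intersecting short cycles contain a bicycle of weight at least $t^{2L}$. By (C), the short cycles are therefore disjoint with probability tending to one. Delete one edge from each of them to obtain $G'$, and let $T$ be the set of endpoints of the deleted edges.

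A \emph{link} is a path between two distinct vertices of short cycles that has no edge and no interior vertex on a short cycle. A link forms a bicycle with the one or two short cycles that it touches, and each bicycle arises from at most three links. By (C), the total weight $\delta_n$ of the links tends to $0$ in probability.

Consider the paths of $G'$ from a given $u\in T$ to $T\sm u$. The only one without a link is the remainder of the cycle of $u$, which has weight at most $t^2$. Any other is determined by its links and its edges on short cycles. These paths thus have total weight at most $\epsilon_n=2^r(e^{\delta_n}-1)$, where $r$ is the number of edges on short cycles. As $r$ is bounded in probability, $\epsilon_n\to0$ in probability.

If $S(G')<1/2$, Theorem \ref{th:cyc} and \eqref{skz} show that the non-backtracking walks of $G'$ have finite total weight. They also show that the nonempty ones from $u$ to $T$ have total weight at most
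\[
\frac{1+t^2+\epsilon_n}{1-2S(G')}-1 .
\]
By (B), taking $L$ and then $n$ large makes $S(G')<1/2$ and this quantity less than $1$, with probability arbitrarily close to one. Now cut a non-backtracking walk of $G_n$ at its uses of deleted edges. Since these edges are disjoint, each intermediate segment is nonempty, and its endpoint determines the next deleted edge. Summing a geometric series, we see that the non-backtracking walks of $G_n$ have finite total weight. So $\rho<1$ with probability tending to one.

The ratio $\rho_0=\rho/t$ does not depend on $t$. Letting $t$ approach $1/c$ gives $\rho_0\le c+o(1)$ in probability. When $ct<1$ we may then take any fixed $x\in(ct,1)$ in \eqref{saw}, and (A) gives the second claim of (i).

\medskip\noindent\emph{Lower bound on $\rho$.} Let $1<c'<c$ and $1/c<p<1/c'$, and keep each edge with probability $p$. Conditionally on its degrees, a percolated configuration model is again a configuration model \cite{Foun}. Its limiting degree law is the binomial thinning of $D$, whose branching ratio is $pc>1$. Let $\varphi$ be the generating function of this law, let $\lambda=\varphi'(1)$, and let $z_0\in(0,1)$ solve $\varphi'(z_0)=\lambda z_0$. By \cite[Theorem 2.3]{JL}, the largest component has asymptotically $(1-\varphi(z_0))n$ vertices and $\frac\lambda2(1-z_0^2)n$ edges. The edges outnumber the vertices by $\epsilon n+o(n)$, where
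\[
\epsilon=\int_{z_0}^1\big(\lambda z-\varphi'(z)\big)\,dz
\]
is positive because $\varphi'$ is strictly convex. So at least $\epsilon n/2$ cycles of $G_n$ survive, with probability tending to one.

On the event $\rho_0\le c'$, the number of cycles of length $k$ is at most $\operatorname{Tr}(B/t)^k\le2m(c')^k$. Counting the surviving cycles on this event, we get for every $L$
\[
\big(\mathbb P(\rho_0\le c')-o(1)\big)\frac{\epsilon n}2\le O_L(1)+2m\sum_{k>L}(pc')^k .
\]
Dividing by $n$ and letting $n$ and then $L$ tend to infinity gives $\mathbb P(\rho_0\le c')\to0$. This completes (i).

\medskip\noindent\emph{Part (ii).} Choose $k$ in the support of $D$ with $(k-1)t^2\ge1$. Then $k\ge3$. Fix $h\ge1$. By local convergence to the Galton--Watson tree \cite{vdH}, $G_n$ contains a complete $(k-1)$-ary tree of depth $h$ with probability tending to one. Let $\phi$ be the indicator vector of its leaves. By (i) we may assume $\rho<1$. Keeping only the paths of this tree in \eqref{skz},
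\[
\frac1{\lambda_{\min}(H)}\ge\frac{\phi^{\mathsf T}H^{-1}\phi}{\phi^{\mathsf T}\phi}\ge\sum_{j=1}^h(k-2)(k-1)^{j-1}t^{2j}\ge\frac h2 .
\]
As $h$ is arbitrary, $\lambda_{\min}(H)\to0$.

\medskip\noindent\emph{Part (iii).} Choose $s>t$ with $cs<1$ and $(\Delta-1)st<1$. By (i), $H(s)$ is positive definite with probability tending to one. The off-diagonal entries cancel in
\[
\frac{1-t^2}{t}H(t)-\frac{1-s^2}{s}H(s)=\frac{s-t}{st}\operatorname{diag}\big(1-st(d_v-1)\big).
\]
Hence $\lambda_{\min}(H(t))\ge(1-t/s)\big(1-st(\Delta-1)\big)/(1-t^2)>0$. \qed

\end{document}
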